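# Data-based representations from periodically missing outputs: a short proof under a corrected excitation condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider exact data from a controllable linear system of order $n$ and lag $\ell\ge2$ that satisfies a sampled observability condition, and suppose every $(\ell+1)$th output is lost. Alsalti, Markovsky, Lopez and Müller state that their algorithm recovers the system from a Hankel matrix of depth $\ell+2$ if the input windows of length $n+\ell+3$, taken once per period, span the whole space. We show that this is false: two different systems can satisfy these hypotheses and produce identical measurements. We then give a short, self-contained proof for windows of length $n(\ell+1)+\ell+3$. For single-input single-output systems of any order $n\ge2$, no smaller length guarantees success by depth $\ell+2$. With the amount of data originally required, the conclusion still holds for almost every input.

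## I. Introduction

The fundamental lemma [2] represents the finite trajectories of a controllable linear system as combinations of windows of one sufficiently exciting experiment. There are versions for several experiments [3] and for non-overlapping windows [4]. All of them need complete windows.

When samples are lost, one can instead collect annihilators of the system from complete submatrices of a Hankel matrix [5]. Alsalti et al. [1] develop this idea for multivariable systems. Their main guarantee, [1, Thm. 4], gives a condition on the input under which the method should succeed when every $(\ell+1)$th output is missing. Its proof uses the fundamental lemma of [3], three Toeplitz–observability factorizations, and a block normal form for the annihilators.

**That theorem is false as printed, so we prove it with one hypothesis changed:** the order of excitation $n+\ell+3$ is replaced by $n(\ell+1)+\ell+3$. The class of systems, the pattern of missing samples and the algorithm are unchanged. Our contributions are the following.

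1. We prove the corrected theorem in two short steps. A polynomial filter shows that the recorded windows span the behavior. Two trajectories that agree on enough samples are then seen to coincide. Beyond elementary linear algebra, only the Cayley–Hamilton theorem is used.
2. We show that the change is necessary. Under the printed hypothesis the data need not determine the system. For single-input single-output systems, the new order is the least that guarantees success by depth $\ell+2$.
3. We recover the finite-length behaviors from a kernel representation [1, Thm. 3, Cor. 3] by a dimension count, supplying a choice of rows that the construction needs.

The two submatrices we use and the observability assumption come from [1], and our second step is a dual form of the argument in its appendix. Filtering by a characteristic polynomial is an idea of Green and Moore [6], which Berberich et al. [7] used to prove the fundamental lemma. Our first step adapts it to windows taken with a fixed stride. For complete data, the necessity of the classical excitation order is studied in [8].

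Section II fixes notation. Sections III and IV treat the algorithm and the finite-length behaviors. Section V proves the corrected theorem, Section VI gives the counterexamples, and Section VII concludes.

## II. Preliminaries

Let $\mathscr B$ be the set of trajectories $w=(u,y)$, on $t\ge0$, of

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and $(C,A)$ is observable. Put $q=m+p$. The lag $\ell$ is the least integer for which $\operatorname{col}(C,CA,\dots,CA^{\ell-1})$ has rank $n$. Thus $n\le p\ell$, and $\ell\ge2$ means $\operatorname{rank}C<n$.

We write $(\sigma w)(t)=w(t+1)$ for the shift and $w_{[s,t]}=\operatorname{col}(w(s),\dots,w(t))$ for a window. The columns of the Hankel matrix $\mathscr H_L(w)$ are the successive windows of length $L$. They belong to $\mathscr B|_L$, the space of trajectories of length $L$. For $L\ge\ell$, these trajectories correspond bijectively to pairs of an initial state and an input, so

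$$\dim\mathscr B|_L=mL+n.\tag{1}$$

The data are an exact trajectory $w\in\mathscr B|_T$ with some entries erased. We denote this record by $w^-$.

**Definition 1.** An input $u$ of length $T$ is *$(N,M)$-exciting* if its windows $u_{[kN,\,kN+M-1]}$, with $k\ge0$ and $kN+M\le T$, span $\mathbb R^{mM}$.

The input hypothesis of [1, Thm. 4] is that $u$ is $(\ell+1,\,n+\ell+3)$-exciting.

## III. Kernel representations from incomplete records

Call a submatrix of $\mathscr H_d(w^-)$ *admissible* if it has no missing entries, has rank $md+n$, and has more than $md+n$ rows.

**Algorithm 1** ([1, Alg. 1]). Given $w^-$ and $(m,n,\ell)$, start with an empty matrix $\mathscr Z$. For $d=\ell+1,\dots,T$:

1. Pad the existing rows of $\mathscr Z$ on the right with zeros to length $qd$.
2. For each admissible submatrix $H$, take a basis of its left kernel and insert zeros at the positions of the omitted rows. Append the resulting matrix $Z_H$ to $\mathscr Z$.
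3. If $\operatorname{rank}\mathscr Z=pd-n$, stop and return a matrix $R_d$ made of $pd-n$ independent rows of $\mathscr Z$.

We say that the algorithm *succeeds at depth $d$* if it stops there in step 3.

**Lemma 1.** *If $H$ is admissible and $\pi$ is the coordinate projection that selects its rows, then*

$$\ker Z_H=\{v\in\mathbb R^{qd}:\ \pi v\in\pi(\mathscr B|_d)\}.\tag{2}$$

*Moreover, $\ker\mathscr Z\supseteq\mathscr B|_d$ at every depth reached, with equality exactly when the algorithm succeeds there.*

*Proof.* By construction, $Z_Hv=0$ means $\pi v\in\operatorname{im}H$. Now $\operatorname{im}H\subseteq\pi(\mathscr B|_d)$, and equality follows from (1) and the rank of $H$. This proves (2). Hence every new row annihilates $\mathscr B|_d$. So does every padded row, because a truncated trajectory is a trajectory. By (1), the inclusion $\ker\mathscr Z\supseteq\mathscr B|_d$ is an equality exactly when $\operatorname{rank}\mathscr Z=pd-n$. ∎

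## IV. Recovering the finite-length behaviors

This section does not need controllability.

**Theorem 1.** *Let $L\ge d\ge\ell+1$, and let $R_d\in\mathbb R^{(pd-n)\times qd}$ have kernel $\mathscr B|_d$. Then some $p$ rows of $R_d$ form a matrix $R'$ whose last $p$ columns are independent. Let $\Gamma$ be the matrix with $qL$ columns and block rows*

$$[\,R_d\ \ 0\,],\qquad[\,0_{p\times qj}\ \ R'\ \ 0\,]\quad(j=1,\dots,L-d).$$

*Then $\ker\Gamma=\mathscr B|_L$. Hence, if the columns of $P$ are a basis of $\ker\Gamma$, the trajectories of length $L$ are exactly the vectors $P\beta$ with $\beta\in\mathbb R^{mL+n}$.*

*Proof.* A trajectory of length $d$ that vanishes outside its last output is zero, since $d-1\ge\ell$. So the last $p$ columns of $R_d$ are independent, and $R'$ exists.

The $j$th shifted block of $\Gamma$ is invertible in the columns of $y(d-1+j)$, where all earlier rows vanish. Thus $\operatorname{rank}\Gamma=pL-n$. Since $\Gamma$ annihilates $\mathscr B|_L$, (1) gives $\ker\Gamma=\mathscr B|_L$. ∎

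In particular, $R_d$ is a kernel representation of $\mathscr B$. Indeed, if $R_d$ annihilates every window of length $d$ of an infinite sequence, then every initial segment of that sequence is a trajectory. These segments share the initial state determined by the first $\ell$ samples.

**Remark 1.** The same count proves [1, Thm. 3] as printed. Let $\bar w$ be a trajectory with $\operatorname{rank}\mathscr H_L(\bar w)=mL+n$, and let the rows of $\Gamma$ be any basis of the left kernel of this matrix. Then $\ker\Gamma=\operatorname{im}\mathscr H_L(\bar w)$, which equals $\mathscr B|_L$ by (1).

**Remark 2.** In [1], the first $p$ rows of $R_d$ are shifted, whichever they are. This can fail. For $w(t+2)=2w(t+1)-w(t)$, let $R_4$ have the rows $[1,-2,1,0]$ and $[0,1,-2,1]$. Shifting the first row only repeats the second. One must choose $R'$ as above, or shift all rows.

## V. Periodically missing outputs

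From now on, $\ell\ge2$, all inputs are recorded, and

$$y(t)\text{ is missing exactly when }t\equiv\ell\pmod{\ell+1}.\tag{3}$$

**Assumption 1** ([1]). The matrix $\operatorname{col}(C,CA,\dots,CA^{\ell-2},CA^{\ell+1})$ has rank $n$.

The first step concerns the underlying complete trajectory and allows any stride $N$. For $N=1$ it is the fundamental lemma [2], and for $N=L$ it gives the Page-matrix version [4, Thm. 2.1].

**Lemma 2.** *Let $(A,B)$ be controllable and $N,L\ge1$. If $u$ is $(N,\,nN+L)$-exciting, then the windows $w_{[kN,\,kN+L-1]}$ span $\mathscr B|_L$.*

*Proof.* Put

$$f(z)=\det(z^NI-A^N)=\sum_{j=0}^nf_jz^{jN}.$$

By the Cayley–Hamilton theorem, $f(A)=0$. Hence $f(\sigma)$ annihilates every trajectory with zero input.

For an input $\bar u$ on $\mathbb Z$ that vanishes in the far past, let $S\bar u$ be the input/output trajectory it produces from rest. The map $S$ is linear and commutes with $\sigma$.

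Let $v\in\mathscr B|_L$. By controllability, $v=(S\bar u)_{[0,L-1]}$ for some such $\bar u$. As $f$ is monic, forward recursion gives an input $u'$, vanishing in the far past, with $f(\sigma)u'=\bar u$. Thus $v=(f(\sigma)Su')_{[0,L-1]}$.

By excitation, some combination $\sum_k\alpha_k\sigma^{kN}w$ has input $u'$ on $[0,nN+L-1]$. On this interval it differs from $Su'$ by a trajectory with zero input. Applying $f(\sigma)$ removes the difference, so

$$v=\sum_k\sum_{j=0}^n\alpha_kf_j\,w_{[(k+j)N,\ (k+j)N+L-1]}.\qquad∎$$

The idea of the second step is easiest to see on the motivating example of [1].

**Example 1.** The solutions of $w(t+2)=2w(t+1)-w(t)$ are straight lines. Suppose that samples $0,1,3$ of a sequence lie on a line, and so do samples $0,2,3$. The two lines share two points, so they coincide, and all four samples lie on one line.

In general, Assumption 1 replaces the fact that two points determine a line. Set $N=\ell+1$ and $d=\ell+2$. The *phase* of a window is its starting time modulo $N$. For $i=0,1$, a window of length $d$ and phase $i$ lacks only the output at position $\ell-i$, counting from $0$. Let $\pi_i$ delete that output, and let $H_i$ be the complete submatrix of $\mathscr H_d(w^-)$ obtained by applying $\pi_i$ to the columns of phase $i$.

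**Lemma 3.** *Let Assumption 1 hold. Suppose that, for each $i\in\{0,1\}$, the windows of $w$ of length $d$ and phase $i$ span $\mathscr B|_d$. Then $H_0$ and $H_1$ are admissible, and*

$$\ker Z_{H_0}\cap\ker Z_{H_1}=\mathscr B|_d.$$

*Proof.* Two trajectories in $\mathscr B|_d$ that agree outside the outputs at positions $\ell-1$ and $\ell$ are equal. Indeed, their difference has zero input, and it has zero initial state by Assumption 1.

In particular, $\pi_i$ is injective on $\mathscr B|_d$, so $\operatorname{rank}H_i=md+n$. Since $H_i$ has $md+p(\ell+1)>md+n$ rows, it is admissible.

By (2), both kernels contain $\mathscr B|_d$. Conversely, let $v$ lie in both. By (2), $v$ agrees with a trajectory $v_0$ outside output $\ell$, and with a trajectory $v_1$ outside output $\ell-1$. The first paragraph gives $v_0=v_1$. Hence $v$ agrees with this trajectory everywhere. ∎

Thus $Z_{H_0}$ and $Z_{H_1}$ together contain the $p(\ell+2)-n$ independent annihilators sought in [1, Thm. 4]. The corrected form of that theorem and of [1, Cor. 4] follows.

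**Theorem 2.** *Let $(A,B)$ be controllable, let $\ell\ge2$, and let Assumption 1 and (3) hold. If $u$ is*

$$\big(\ell+1,\ n(\ell+1)+\ell+3\big)\text{-exciting},$$

*then Algorithm 1 succeeds at depth at most $\ell+2$ and returns a kernel representation of $\mathscr B$. For every $L\ge\ell+2$, the columns of the matrix $P$ of Theorem 1 are a basis of $\mathscr B|_L$.*

*Proof.* Both $u$ and $\sigma u$ are $(N,\,nN+d)$-exciting. Lemma 2, applied to $w$ and $\sigma w$, gives the hypothesis of Lemma 3. By Lemmas 1 and 3, the algorithm succeeds at depth $\ell+2$ unless it has already succeeded at depth $\ell+1$. Theorem 1 applies in either case. ∎

The longer windows are needed only to exclude exceptional inputs. The following complement is proved in the Appendix.

**Proposition 1.** *Let the system and the missing samples be as in Theorem 2. Fix $x(0)$ and any length $T$ for which an $(\ell+1,\,n+\ell+3)$-exciting input exists. Then the conclusion of Theorem 2 holds for Lebesgue-almost every $u\in\mathbb R^{mT}$.*

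## VI. Counterexamples

Nothing in this section is used in the proof of Theorem 2.

The gap in [1] lies in the proof of its Lemma 3, which applies [3, Thm. 2(i)] to input segments of length $n+\ell+2$. That result gives full rank for a state–input matrix containing *all $n+1$ windows* of length $\ell+2$ from each segment. The matrix used in [1] contains only the first window of each segment.

To show that the gap cannot be filled, we construct exciting inputs whose response vanishes periodically.

**Lemma 4.** *Let $b(z)=\prod_{j=1}^{\nu}(z-j)$, and let $a$ be a real monic polynomial of degree $\nu$ coprime to $b$. Let $J$ be a nonempty set of residues modulo $N$. Suppose that every nonzero multiple of $a$ of degree less than $M$ contains a monomial $z^i$ with $i\bmod N\in J$.*

*Then there is a scalar input $u$ on $t\ge0$ such that:*

- *$u_{[0,T-1]}$ is $(N,M)$-exciting for all large $T$;*
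- *the zero-state response $e$ of $b/a$ to $u$ satisfies $e(t)=0$ whenever $t\bmod N\notin J$.*

*Proof.* For each $s\in J$, choose a time $t_s\ge M$ congruent to $s$, with these times at least $M+\nu N$ apart. Let $e$ equal $1$ at these times and $0$ elsewhere. Let $u$ be the zero-state response of $a/b$ to $e$. Then $b(\sigma)u=a(\sigma)e$, and $e$ is the zero-state response of $b/a$ to $u$.

Let $\eta$ be a polynomial of degree less than $M$ with $(\eta(\sigma)u)(kN)=0$ for all $k\ge0$. It suffices to show that $\eta=0$, for then the input windows span $\mathbb R^M$, and so do finitely many of them.

Put $\tau=\min_s t_s$. For $\tau<t<\tau+M+\nu N$, partial fractions give $u(t)=\sum_{j=1}^\nu\rho_j\,j^t$, where every $\rho_j$ is nonzero by coprimeness. The first $\nu$ multiples $kN$ after $\tau$ therefore satisfy

$$\sum_{j=1}^\nu\rho_j\,\eta(j)\,(j^N)^k=0.$$

This Vandermonde system forces $\eta(1)=\dots=\eta(\nu)=0$. Hence $\eta=cb$ for a polynomial $c$.

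Now $ca$ has degree less than $M$, and $(ca)(\sigma)e=\eta(\sigma)u$ vanishes at the nonnegative multiples of $N$. If $0\le i<M$ and $i\equiv s\in J$, then $t_s-i$ is such a multiple. The value of $(ca)(\sigma)e$ there is the coefficient of $z^i$ in $ca$. All these coefficients vanish, so $c=0$ by hypothesis. ∎

### A. The printed hypothesis does not determine the system

**Proposition 2.** *There are two different controllable systems with $(m,p,n,\ell)=(1,2,4,2)$ and $\operatorname{rank}C=2$, both satisfying Assumption 1, that produce the same record (3) under a common $(3,9)$-exciting input.*

*Proof.* Take $N=3$, $M=9$, $J=\{2\}$ and

$$a(z)=(z^2+1)(z^2+2)(z^2+3)=z^6+6z^4+11z^2+6.$$

In $(c_0+c_1z+c_2z^2)\,a(z)$, the coefficients of $z^8$, $z^5$ and $z^2$ are $c_2$, $6c_1$ and $11c_0+6c_2$. They vanish together only if $c_0=c_1=c_2=0$. So Lemma 4 applies and gives $u$ and $e$.

By partial fractions, $b/a=g_1+g_2+g_3$, where $g_j$ is proper with reduced denominator $z^2+j$. Consider the two different transfer matrices

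$$G=\begin{bmatrix}g_1+g_2\\ g_2\end{bmatrix},\qquad G'=\begin{bmatrix}-g_3\\ g_2\end{bmatrix}.$$

Their zero-state responses to $u$ differ by $\operatorname{col}(e,0)$, which vanishes unless $t\equiv2\pmod3$. Hence the two records coincide.

It remains to check the hypotheses. Up to an invertible change of output coordinates, $G$ and $G'$ are $\operatorname{col}(g_1,g_2)$ and $\operatorname{col}(g_3,g_2)$. Realize each block diagonally from minimal realizations $(A_j,B_j,C_j,D_j)$ of the $g_j$. The two blocks have disjoint spectra, so the realization is controllable. Each block is observable of order $2$ and has its own output, so $\operatorname{rank}C=2$, $n=4$ and $\ell=2$. Finally, $A_j^2=-jI$ gives $C_jA_j^3=-jC_jA_j$, so $\operatorname{col}(C,CA^3)$ has rank $4$. ∎

Since $n+\ell+3=9$, both systems satisfy every hypothesis of [1, Thm. 4]. No algorithm can recover both from their common record. Thus [1, Thm. 4] and [1, Cor. 4] are false as printed.

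### B. The corrected order cannot be lowered

**Proposition 3.** *For every $n\ge2$, there are a controllable system with $m=p=1$ and $\ell=n$ satisfying Assumption 1, and a trajectory with an $(\ell+1,\ n(\ell+1)+\ell+2)$-exciting input, such that Algorithm 1, applied to the record (3), does not succeed by depth $\ell+2$.*

*Proof.* Choose distinct $\lambda_1,\dots,\lambda_n\in(0,1)$ and put $a_0(z)=\prod_j(z-\lambda_j)$. Take a minimal realization of $1/a_0$ with $A=\operatorname{diag}(\lambda_j)$ and $C=[1\ \cdots\ 1]$. By Descartes' rule of signs, a nonzero polynomial with at most $n$ monomials cannot have $n$ positive roots. Hence Assumption 1 holds.

Let $N=n+1$, $M=(n+1)N+1$ and $a=z^2a_0$, and let $J$ contain all residues except $1$. A nonzero multiple of $a$ whose exponents all avoid $J$ has the form $z\psi(z^N)$, where $\psi$ vanishes at $0,\lambda_1^N,\dots,\lambda_n^N$. Its degree is therefore at least $M$. Lemma 4 gives an input $u$ with the stated excitation and with $e(kN+1)=0$ for all $k\ge0$.

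Apply $u$ from the zero state, so that $a_0(\sigma)y=u$ and $\sigma^2e=b(\sigma)y$. Write $b=ha_0+r$, with $h$ monic of degree $2$ and $\deg r<n$. The system has relative degree $n$, so $y(t+j)=CA^jx(t)$ for $0\le j<n$. Hence

$$(h(\sigma)u)(t)+Cr(A)x(t)=e(t+2)=0\qquad\text{for }t\equiv N-1\pmod N.\tag{4}$$

Every window of length $N+1$ and nonzero phase contains such a triple $t,t+1,t+2$. Equation (4) is a nontrivial linear relation on its initial state and input, because $u(t+2)$ has coefficient $1$. So the windows of any fixed nonzero phase span a proper subspace of $\mathscr B|_{\ell+2}$.

At depths $\ell+1$ and $\ell+2$, every column has a missing entry. At depth $\ell+1$, an admissible submatrix would need all rows, so there is none. At depth $\ell+2$, an admissible submatrix omits exactly one row. Its columns then have a common phase, which must be $0$ by the preceding paragraph. By (2), all such submatrices yield the same annihilator up to scale. Therefore $\operatorname{rank}\mathscr Z\le1<2=p(\ell+2)-n$. ∎

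## VII. Discussion and conclusions

Recovery from periodically missing outputs rests on two facts. Controllability and excitation make the windows of each of two phases span the behavior. Assumption 1 makes the two resulting partial descriptions fit together.

The proof also explains the corrected order. To stay within one phase, the filter that removes the unknown state must be a polynomial in $\sigma^{\ell+1}$. Its degree is then $n(\ell+1)$ instead of $n$.

Proposition 3 concerns success by depth $\ell+2$ for single-input single-output systems. We have not determined the least order for each multivariable complexity, nor the least order that guarantees identifiability by an arbitrary method.

## Appendix: Proof of Proposition 1

Let $N=\ell+1$ and $d=\ell+2$, and fix $i\in\{0,1\}$. By the choice of $T$, the data contain at least $m(n+\ell+3)\ge md+n$ windows of length $d$ and phase $i$. Represent them by

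$$\xi_k=\operatorname{col}\big(x(kN+i),\ u_{[kN+i,\ kN+i+N]}\big)\in\mathbb R^{md+n}.$$

Then $\xi_{k+1}=F\xi_k+Ev_k$ for constant matrices $F$ and $E$, where $v_k$ collects the $N$ new inputs. The pair $(F,E)$ is controllable: from $\xi_0=0$ and for large $k$, one can steer $x(kN+i)$ to any state and then choose the next $d$ inputs freely.

We choose the input greedily, as in [9]. Start with $\xi_0\ne0$. Suppose that $\xi_0,\dots,\xi_k$ are independent and span a proper subspace $V$. If no choice of $v_k$ took $\xi_{k+1}$ outside $V$, then $V$ would contain $F\xi_k$ and $\operatorname{im}E$. It would also contain $F\xi_j=\xi_{j+1}-Ev_j$ for $j<k$. So $V$ would be a proper $F$-invariant subspace containing $\operatorname{im}E$, contrary to controllability.

Hence $\det[\xi_0\ \cdots\ \xi_{md+n-1}]$ is a nonzero polynomial in $u$. The zero sets of the two polynomials, for $i=0$ and $i=1$, have measure zero. Outside them the hypothesis of Lemma 3 holds, and the conclusion follows as in the proof of Theorem 2. ∎
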